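# The sharp norm bound for a pseudo-inverse of a line graph

Claude

*Autonomous unpublished manuscript*

## Abstract

A pseudo-inverse of a graph is the root of a nearest line graph. Kandanaarachchi, Kilby and Ong showed that this operation is bounded and stable in spectral radius when the input is a line graph with one extra edge. We determine how far these two properties extend. Boundedness holds for every input. Over all graphs of spectral radius at most $t$, the supremum of the spectral radius of a pseudo-inverse is $t+(\kappa+o(1))t^{-1/3}$, where $\kappa$ is given by a variational formula and $0.174<\kappa<0.211$. Stability fails as badly as this bound allows. However ties are broken, one edge can change the spectral radius of the pseudo-inverse by $(1-o(1))t$.

## 1 Introduction

Some networks are observed only through the adjacencies between their edges. Without errors the observation is a line graph, and the network is its root. With errors there may be no root. One can then edit the observed graph $\widetilde H$ into a nearest line graph $\hat H$ and report a root $\hat G$ of $\hat H$. Kandanaarachchi, Kilby and Ong (2025) call $\hat G$ a *pseudo-inverse* of $\widetilde H$. A version that only deletes edges is used to estimate the size of an ancestor population (Halldórsson et al. 2013, Labbé et al. 2021).

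Kandanaarachchi et al. measure graphs by the spectral radius $\|\cdot\|$ and study inputs $\widetilde H=L(G)+e$. Their Proposition 2 gives $\|\hat G\|\le 3\max\{\|\widetilde H\|,1\}$, and their Theorem 6 bounds the spectral effect of the extra edge. Both arguments need $\hat H$ to be within one edge of $\widetilde H$. A general input can be much further from $\hat H$, and the repair can almost double its number of edges.

Other work on nearest line graphs is mainly algorithmic. Finding one is NP-hard (Barth et al. 2025), as is the directed analogue (Japhet et al. 2026), and the deletion version has a polynomial kernel (Eiben and Lochet 2020). We know of no earlier norm bound for pseudo-inverses of arbitrary graphs. This paper makes three contributions.

1. We prove that $\|\hat G\|\le\|\widetilde H\|+1$ for every graph $\widetilde H$ and each of its pseudo-inverses.
2. We find the best additive term. It is $(\kappa+o(1))\|\widetilde H\|^{-1/3}$, and a construction matches both the exponent and the constant.
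3. We construct graphs with unique pseudo-inverses which show that no tie-breaking rule can lower the coefficient 1 or make the operation stable under one edge edit.

Section 3 states the theorems and outlines the arguments. Complete proofs are in the appendices.

## 2 Background and Preliminaries

Graphs are finite and simple, and $\|G\|$ is the largest eigenvalue of the adjacency matrix $A(G)$. The line graph $L(G)$ has vertex set $E(G)$ and joins two edges when they have a common end. The *star* $S_v$ is the set of edges at $v$, and $d_v=|S_v|$. We write $z_+=\max\{z,0\}$.

**Definition 1 (Pseudo-inverse; Kandanaarachchi et al. 2025).** A *candidate* for $\widetilde H$ is a graph $G$ without isolated vertices whose edges are labelled bijectively by $V(\widetilde H)$. Its *cost* is $|E(L(G))\,\triangle\,E(\widetilde H)|$. A *pseudo-inverse* of $\widetilde H$ is a candidate of least cost.

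**Definition 2 (Weight).** If $S\subseteq V(\widetilde H)$ spans $e(S)$ edges of $\widetilde H$, its *weight* is $w(S)=2e(S)-\binom{|S|}{2}$. This is the number of adjacent pairs in $S$ minus the number of non-adjacent pairs.

Every edge of $L(G)$ lies in exactly one star, so

$$
\operatorname{cost}(G)=|E(\widetilde H)|-\sum_{v\in V(G)}w(S_v). \tag{1}
$$

A pseudo-inverse therefore maximises the total weight of its stars.

**Definition 3 (The constant $\kappa$).** A *profile* is a $C^1$ function $g:[0,\infty)\to\mathbb R$ with $g(0)=\frac12$ that vanishes for all large arguments. Put

$$
\operatorname{val}(g)=\max_{z\ge0}\Big(\tfrac12g'(z)^2+zg(z)\Big),\qquad \kappa=\inf_g\operatorname{val}(g).
$$

We borrow two ideas from cluster editing. A vertex of an optimal cluster is adjacent to at least half of the other vertices in it, and nearly balanced complete bipartite graphs are extremal (see Tomescu 1974). We also use the familiar entropy method for bounding a spectral radius from below (Parry 1964). The forms we need are proved here.

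## 3 The pseudo-inverse of an arbitrary graph

### 3.1 Graphs that keep half of each star

The following lemma supplies many inputs that are far from line graphs and have a known pseudo-inverse.

**Lemma 1 (Red and blue edges).** Let $G$ have no isolated vertices. Colour its edges red and blue so that, at every vertex, the blue degree minus the red degree is 0 or 1. Let $\widetilde H$ be the graph on $E(G)$ that joins two edges when they have a common end and different colours. Then $G$ is a pseudo-inverse of $\widetilde H$.

*Proof.* A set $S$ with $r$ red and $b$ blue elements has

$$
w(S)\le 2rb-\binom{r+b}{2}=r-\frac{(b-r)(b-r-1)}{2}\le r .
$$

So the stars of any candidate have total weight at most twice the number of red edges. Both inequalities are equalities for every star of $G$. ∎

If $\hat H$ is within one edge of $\widetilde H$, the standard inequality $2\|G\|\le\|L(G)\|+2$ already gives $\|\hat G\|\le\frac12\|\widetilde H\|+\frac32$. For general inputs, passing through $\|\hat H\|$ in this way loses too much. Take an $r$-regular red graph and attach $r$ blue pendant edges to each vertex. Then $\|\widetilde H\|=\sqrt2\,r$ and $\|\hat H\|\ge3r-2$, so this route cannot give a coefficient below $3/(2\sqrt2)>1$. We compare $\hat G$ with $\widetilde H$ directly.

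### 3.2 Sharp spectral radius bounds

**Theorem 1.** Let $\hat G$ be any pseudo-inverse of any graph $\widetilde H$, and let $\lambda=\|\hat G\|$. Then

$$
\|\hat G\|\le\|\widetilde H\|+\min\{1,\ \lambda^{-1/3}+\lambda^{-1}\}.
$$

*Proof sketch.* Detaching an edge of $\hat G$ from one of its ends cannot lower the cost. Hence $\widetilde H$ has minimum degree at least $(d_v-1)/2$ inside $S_v$. We take the Perron vector $x$ of $\hat G$ and test $A(\widetilde H)$ on $y_{uv}=\sqrt{x_u^2+x_v^2}$. If all degrees are even, this gives $\|\widetilde H\|\ge\lambda$. Odd degrees cause a loss of at most $z+1/\lambda$, where $z$ measures the relative change of $x$ along an edge. The same variation in $x$ yields a gain of $\lambda z^4/8$. The worst case is $z\asymp\lambda^{-1/3}$.

The additive term 1 is attained by $\widetilde H=K_1$. To describe large graphs, define

$$
\beta(t)=\sup\big\{\|\hat G\| : \hat G\text{ is a pseudo-inverse of some }\widetilde H\text{ with }\|\widetilde H\|\le t\big\}.
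$$

**Theorem 2.** As $t\to\infty$,

$$
\beta(t)=t+(\kappa+o(1))\,t^{-1/3},
$$

and $0.174<\kappa\le 27/128$. The lower bound holds even if $\widetilde H$ is required to be bipartite.

*Proof sketch.* For the upper bound we refine the proof of Theorem 1 with a correction term built from a profile. For the lower bound we apply Lemma 1 to a chain of biregular bipartite graphs, coloured alternately red and blue. In every second layer, each vertex has one surplus blue edge, and the surplus points towards the middle of the chain. The effect on $\|G\|$ exceeds the effect on $\|\widetilde H\|$. If the Perron vector is concentrated on about $W$ layers, the difference has order $1/W$, while concentrating the vector costs order $t/W^4$. We take $W\asymp t^{1/3}$. The best shape for the chain comes from the equation $\frac12g'^2+zg=\text{constant}$, which is why the two bounds have the same constant.

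### 3.3 Sensitivity to a single edge

The graphs in Lemma 1 can have many pseudo-inverses, so one might hope to do better by choosing among them carefully. The next theorem limits what any such choice can achieve.

**Theorem 3.** Let $d\ge12$ be a multiple of 6. There is a $(d+9)$-regular graph $\widetilde H$ on $d^2$ vertices, with two edges $e_1$ and $e_2$, such that the following statements hold.

1. The only pseudo-inverse of $\widetilde H-e_1$ is $K_{d,d}$, which has norm $d$ and $2d$ vertices.
2. The only pseudo-inverse of $\widetilde H-e_2$ has norm $\sqrt{6d}$ and $d+d^2/6$ vertices.
3. Every pseudo-inverse of $\widetilde H$ has the same norm and order as one of these two graphs.

*Proof sketch.* We partition the vertices in three ways. We choose the edges so that $w(S)\le\frac52|S|$ for every non-empty $S$, with equality exactly when $S$ is one of the parts. A pseudo-inverse must then take two of the three partitions as its stars. Deleting one edge decides which partition is left out.

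Now fix any rule $L^\dagger$ for choosing a pseudo-inverse. Given a large $t$, let $d$ be the largest multiple of 6 with $d+9\le t$. Statement 1 gives an input of norm at most $t$ whose image has norm greater than $t-15$. So the coefficient 1 in Theorem 1 is optimal for every rule.

By statement 3, for $i=1$ or $i=2$ we also have

$$
\Big|\,\|L^\dagger(\widetilde H)\|-\|L^\dagger(\widetilde H-e_i)\|\,\Big|=d-\sqrt{6d}=t-O(\sqrt t).
$$

No such jump can exceed $t$, because Theorem 1 places both norms in $[1,t+1]$. The same edge changes the number of vertices of the pseudo-inverse by a factor greater than $d/12$.

## 4 Conclusion

The pseudo-inverse is bounded on all graphs. The optimal coefficient is 1, and the optimal additive term is $(\kappa+o(1))\|\widetilde H\|^{-1/3}$. The single-edge stability found by Kandanaarachchi et al. depends on the input being close to a line graph. On general inputs, one edge can move the norm of the output across almost its whole range. Theorem 2 concerns the worst choice of pseudo-inverse. For the best choice, our results place the corresponding function between $t-15$ and $t+o(1)$, and we leave its additive term open.

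## Appendix A: Proof of Theorem 1

Let $\hat G$ be a pseudo-inverse of $\widetilde H$, and put $\lambda=\|\hat G\|$ and $\mu=\|\widetilde H\|$. Stars and the degrees $d_v$ refer to $\hat G$. For $e\in S_v$, let $\delta_v(e)$ be the number of $\widetilde H$-neighbours of $e$ in $S_v$.

### A.1 Consequences of optimality

**Lemma 2.** There are signs $s_v(e)\in\{-1,0,1\}$, one for each vertex $v$ and each $e\in S_v$, such that

- (a) $2\delta_v(e)\ge d_v+s_v(e)$;
- (b) $\sum_{e\in S_v}s_v(e)\ge-1$ for every $v$;
- (c) $s_u(e)s_v(e)\ge0$ for every edge $e=uv$.

*Proof.* To *detach* $e$ from $v$ is to replace its end $v$ by a new vertex. Isolated vertices are always discarded. By (1), detaching increases the cost by $2\delta_v(e)-d_v+1$, so this number is non-negative. Call $e$ *loose at $v$* when it is zero.

Suppose that $e'=u'v$ is loose at $v$ and that $e=uv$ is adjacent to $e'$ in $\widetilde H$. We claim that $e$ is loose at neither end. Detach $e'$ from $v$ at no cost, and call its new end $v'$.

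- If $e$ was loose at $v$, detaching it from $v$ now changes the cost by $2(\delta_v(e)-1)-(d_v-1)+1=-1$.
- If $e$ was loose at $u$, move its end $u$ to $v'$. The graph remains simple. The weight of the star at $u$ is unchanged, and the weight of the star at $v'$ rises from 0 to 1.

Both cases contradict optimality, which proves the claim.

If no edge is loose at $v$, set $s_v=0$. Otherwise $d_v=2r+1$ for some $r$, and we fix one edge that is loose at $v$. Its $r$ neighbours in $S_v$ are not loose. Give them the sign $+1$, give the at most $r+1$ edges loose at $v$ the sign $-1$, and give the rest the sign 0. Then (b) is immediate and (a) follows from parity. An edge with a sign $+1$ is loose at neither end, which gives (c). ∎

### A.2 The test vector

Choose a component of $\hat G$ with spectral radius $\lambda$, and let $x$ be its positive unit Perron vector. All sums below run over this component. Put $y_{uv}=\sqrt{x_u^2+x_v^2}$ on its edges and $y=0$ elsewhere. Define

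$$
N=\sum_{uv}y_{uv}^2=\sum_v d_vx_v^2,\qquad R=\sum_{uv}(x_u-x_v)^2,
$$

$$
T=\sum_{uv}|x_u^2-x_v^2|,\qquad U=\sum_v(d_v-\lambda)_+^2x_v^2 .
$$

We have $R=N-\lambda=\sum_v(d_v-\lambda)x_v^2$. With the Cauchy–Schwarz inequality this gives

$$
N\ge\lambda,\qquad R\le\sum_v(d_v-\lambda)_+x_v^2\le\sqrt U,\qquad T\le\sqrt{2NR}. \tag{2}
$$

For $a,b>0$ let

$$
P(a,b)=\sqrt{(1+a^2)(1+b^2)}=\sqrt{(a+b)^2+(1-ab)^2}.
$$

Call $\Psi:(0,\infty)\to[0,\infty)$ *valid* if $\Psi(a)+\Psi(b)\le P(a,b)$ for all $a,b>0$.

**Lemma 3.** If $\Psi_v$ is valid for each $v$, then

$$
\mu N\ge\sum_vx_v^2\sum_{u\sim v}\big(d_v+s_v(uv)\big)\Psi_v(x_u/x_v).
$$

Moreover, $\Psi(a)=ca+(1-c^2)/2$ is valid for every $c\in[0,1]$.

*Proof.* We have $\mu N\ge y^{\mathsf T}A(\widetilde H)y$. In this quadratic form, keep only the ordered pairs that lie in a common star. A pair $(uv,u'v)$ contributes

$$
x_v^2P(x_u/x_v,\,x_{u'}/x_v)\ge x_v^2\big(\Psi_v(x_u/x_v)+\Psi_v(x_{u'}/x_v)\big).
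$$

The edge $uv$ occurs in $2\delta_v(uv)$ such pairs at $v$. Lemma 2(a) and $\Psi_v\ge0$ give the inequality.

For the second statement put $\sigma=a+b$. If $\sigma\le2$, then $1-ab\ge1-\sigma^2/4\ge0$, so $P\ge1+\sigma^2/4\ge c\sigma+1-c^2$. If $\sigma\ge2$, then $P\ge\sigma\ge c\sigma+2(1-c)\ge c\sigma+1-c^2$. ∎

### A.3 Assembling the proof of Theorem 1

The eigenvalue equation reads $\sum_{u\sim v}x_u/x_v=\lambda$. Lemma 3 with $\Psi_v(a)=a$ therefore gives

$$
\mu N\ge\lambda N-\lambda\ge(\lambda-1)N.
$$

Hence $\lambda-\mu\le1$.

Next take $\Psi_v(a)=c_va+(1-c_v^2)/2$ with $c_v=\min\{1,\lambda/d_v\}$. Then

$$
d_v\sum_{u\sim v}\Psi_v(x_u/x_v)=\lambda d_v+\tfrac12(d_v-\lambda)_+^2 .
$$

Since $\Psi_v(a)=\Psi_v(1)+c_v(a-1)$ and $0\le\Psi_v(1)\le1$, Lemma 2(b) gives

$$
\sum_{u\sim v}s_v(uv)\Psi_v(x_u/x_v)\ge-1-\sum_{u\sim v}|x_u/x_v-1| .
$$

Multiply the last two displays by $x_v^2$ and sum over $v$. By Lemma 3,

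$$
(\lambda-\mu)N\le1+T-\tfrac12U. \tag{3}
$$

Put $z=\sqrt{2R/N}$. From (2) we get $T/N\le z$ and $U/(2N)\ge R^2/(2N)\ge\lambda z^4/8$. Therefore

$$
\lambda-\mu\le\frac1\lambda+z-\frac{\lambda z^4}{8}\le\frac1\lambda+\frac34\Big(\frac2\lambda\Big)^{1/3}\le\lambda^{-1}+\lambda^{-1/3}. \qquad ∎
$$

## Appendix B: Proof of Theorem 2

With a profile $g$ we associate the odd $C^1$ function

$$
f(z)=\operatorname{sgn}(z)\big(\tfrac12-g(|z|)\big).
$$

It satisfies

$$
f'(z)=-g'(|z|),\qquad \tfrac12|z|-zf(z)=|z|\,g(|z|). \tag{4}
$$

### B.1 The size of the constant

**Lemma 4.** $0.174<\kappa\le27/128$.

*Proof.* Take $g(z)=u^2/2$ with $u=(1-z/2)_+$. Then $\frac12g'^2+zg=u^2(\frac98-u)\le\frac{27}{128}$.

For the lower bound, let $g$ be any profile and let $X$ be normal with mean 0 and variance $\sigma^2$. Integration by parts gives $\mathbb E[Xf(X)]=\sigma^2\,\mathbb Ef'(X)$. By (4),

$$
\operatorname{val}(g)\ge\mathbb E\Big[\tfrac12|X|+\tfrac12f'(X)^2-\sigma^2f'(X)\Big]\ge\frac{\sigma}{\sqrt{2\pi}}-\frac{\sigma^4}{2}.
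$$

At $\sigma=0.58$ the right side exceeds $0.174$. ∎

### B.2 The upper bound

Fix a profile $g$ and a number $K>\operatorname{val}(g)$. Implied constants in this subsection depend only on $g$ and $K$. Put $h(z)=K-|z|g(|z|)$ and $\eta=K-\operatorname{val}(g)$, so that $h\ge\frac12f'^2+\eta$. For $\varepsilon>0$ define

$$
z(a)=\frac1\varepsilon\cdot\frac{a^2-1}{a^2+1},\qquad \gamma(a)=-\varepsilon^3f(z(a))-\varepsilon^4h(z(a)).
$$

The functions $f$ and $h$ are bounded, so $\gamma=O(\varepsilon^3)$ uniformly.

**Lemma 5.** For all small $\varepsilon$, the function $\Psi(a)=a+\gamma(a)$ is valid.

*Proof.* Clearly $\Psi(a)\ge0$ for $a\ge\frac12$. For $a<\frac12$, the number $z(a)$ is negative and $|z(a)|$ lies beyond the support of $g$. Hence $\gamma(a)=\varepsilon^3/2-K\varepsilon^4>0$.

Now fix $a,b>0$. Put $P=P(a,b)$, $z_1=z(a)$, $z_2=z(b)$ and $r=|z_1+z_2|$, and note that $\varepsilon r\le2$. Since $1+ab\le P$,

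$$
\varepsilon r=\frac{2|a^2b^2-1|}{P^2}\le\frac{2|1-ab|}{P}.
$$

Also $2/P=\sqrt{(1-\varepsilon z_1)(1-\varepsilon z_2)}\le1+\varepsilon r/2$. It follows that

$$
P-a-b=\frac{(1-ab)^2}{P+a+b}\ge\frac{(1-ab)^2}{2P}\ge\frac{P\varepsilon^2r^2}{8}\ge\frac{\varepsilon^2r^2}{4+2\varepsilon r}.
$$

We must show that $\gamma(a)+\gamma(b)\le P-a-b$. As $f$ is odd, $|f(z_1)+f(z_2)|=r|f'(\zeta)|$ for some $\zeta$ between $z_1$ and $-z_2$. So it suffices to prove

$$
r|f'(\zeta)|\le\frac{r^2}{\varepsilon(4+2\varepsilon r)}+\varepsilon\big(h(z_1)+h(z_2)\big). \tag{5}
$$

If $r\ge8\varepsilon\max|f'|$, the first term on the right is enough. Otherwise $z_1$ and $-z_2$ are within $O(\varepsilon)$ of $\zeta$. The function $f'$ is even, bounded and uniformly continuous. Thus, for small $\varepsilon$,

$$
h(z_1)+h(z_2)\ge f'(\zeta)^2+\eta\ge(1+\varepsilon r/2)f'(\zeta)^2 .
$$

Now (5) follows from the inequality of arithmetic and geometric means. ∎

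**Lemma 6.** In the setting of Appendix A, if $\lambda\ge\mu$ and $\lambda$ is large, then $\lambda-\mu\le K\lambda^{-1/3}+O(\lambda^{-2/3})$.

*Proof.* From (2) and (3) we obtain $U\le2+2\sqrt{2(\lambda+\sqrt U)\sqrt U}$. Hence $U=O(\lambda^{2/3})$ and $R=O(\lambda^{1/3})$. Also

$$
\sum_v|d_v-\lambda|x_v^2=2\sum_v(d_v-\lambda)_+x_v^2-R\le2\sqrt U.
$$

Using $d|d-\lambda|\le\lambda|d-\lambda|+(d-\lambda)_+^2$, we get

$$
\sum_vd_v\big(|d_v-\lambda|+1\big)x_v^2\le2\lambda\sqrt U+U+N=O(\lambda^{4/3}). \tag{6}
$$

Apply Lemma 3 with the function of Lemma 5 and $\varepsilon=\lambda^{-1/3}$. Since $\gamma=O(1/\lambda)$, (6) lets us replace the coefficient $d_v+s_v(uv)$ of $\gamma$ by $\lambda$ with total error $O(\lambda^{1/3})$. So

$$
\mu N\ge\lambda N+\Sigma_1+\Sigma_2-O(\lambda^{1/3}),
$$

where

$$
\Sigma_1=\sum_v\sum_{u\sim v}s_v(uv)x_ux_v,\qquad \Sigma_2=\lambda\sum_v\sum_{u\sim v}x_v^2\,\gamma(x_u/x_v).
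$$

By Lemma 2(b) and (c),

$$
\begin{aligned}
\Sigma_1&=\sum_vx_v^2\sum_{e\in S_v}s_v(e)+\sum_{uv}(x_u-x_v)\big(s_v(uv)x_v-s_u(uv)x_u\big)\\
&\ge-1-\sum_{uv}|x_u-x_v|\max\{x_u,x_v\}=-1-\tfrac12T-\tfrac12R .
\end{aligned}
$$

For an edge $uv$ put $z=z(x_u/x_v)$. Then $z(x_v/x_u)=-z$ and $x_u^2-x_v^2=\varepsilon zy_{uv}^2$. By (4), the contribution of this edge to $\Sigma_2$ is

$$
\varepsilon y_{uv}^2\big(zf(z)-h(z)\big)=\varepsilon y_{uv}^2\big(\tfrac12|z|-K\big)=\tfrac12|x_u^2-x_v^2|-K\varepsilon y_{uv}^2 .
$$

Thus $\Sigma_2=\frac12T-K\varepsilon N$. The terms in $T$ cancel, leaving $(\lambda-\mu)N\le K\varepsilon N+O(\lambda^{1/3})$. Divide by $N\ge\lambda$. ∎

### B.3 The shape of the construction

**Lemma 7.** Let $0<K<\kappa$. There is an odd, non-decreasing $C^1$ function $Z$ on $\mathbb R$, equal to a positive constant for large arguments, such that

$$
\int_{\mathbb R}\Big(\tfrac12|Z|-\tfrac18Z'^2\Big)\rho=K.
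$$

Here $\rho$ is the probability density satisfying $\rho'=-2Z\rho$.

*Proof.* Let $g$, defined on $[0,z_0)$, be the maximal solution of

$$
g'=-\sqrt{2(K-zg)},\qquad g(0)=\tfrac12,
$$

in the open region $\{g>0,\ zg<K\}$. It is decreasing and satisfies $\frac12g'^2+zg=K$.

Suppose that $g(z)\to0$ as $z\to z_0$. Given $\eta>0$, choose a $C^1$ function $\chi$ on $[0,\frac12]$ that vanishes near 0 and has $\chi(\frac12)=\frac12$ and $0\le\chi'\le1+\eta$. Then $\chi\circ g$, extended by zero, is a profile of value at most $(1+\eta)^2K$. For small $\eta$ this contradicts $K<\kappa$.

So $g$ has a positive limit $g(z_0)$. Since $zg<K$, the endpoint $z_0$ is finite, and maximality gives $z_0g(z_0)=K$.

Define $f$ on $[-z_0,z_0]$ from $g$ as before, so that (4) holds. Then $f'>0$ in the interior and $f'(\pm z_0)=0$. As $z\uparrow z_0$,

$$
(f'^2)'=-2(g+zg')\to-2g(z_0)<0.
$$

Hence $f'(z)\asymp\sqrt{z_0-z}$ near $z_0$, and the increasing odd map $z\mapsto\int_0^z du/(2f'(u))$ is bounded. Let $Z$ be its inverse, extended by the constants $\pm z_0$. Then $Z$ is $C^1$, and $Z'=2f'(Z)$ everywhere.

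Integrating $(f(Z)\rho)'$ over $\mathbb R$ gives $\int Zf(Z)\rho=\int f'(Z)^2\rho$. With (4), this yields

$$
\int\Big(\tfrac12|Z|-\tfrac18Z'^2\Big)\rho=\int\Big(|Z|g(|Z|)+\tfrac12f'(Z)^2\Big)\rho=K. \qquad ∎
$$

### B.4 The lower bound

**Lemma 8.** If $0<K<\kappa$, then $\beta(t)\ge t+(K-o(1))t^{-1/3}$, and bipartite inputs suffice.

*Proof.* Fix $Z$ and $\rho$ from Lemma 7. Let $t$ be large, and put $\varepsilon=t^{-1/3}$ and $a_i=-\varepsilon Z(\varepsilon i)$ for $i\in\mathbb Z$. All error terms below are uniform in $i$.

**Step 1: the degrees.** Set $\omega_i=1$ for negative even $i$, $\omega_i=-1$ for positive odd $i$, and $\omega_i=0$ otherwise. We choose positive integers $p_i$ and $q_i=p_i+\omega_i$, and real numbers $\tau_i$, so that

$$
4p_iq_i=t^2(1+\tau_{i-1})(1-\tau_i),\qquad \tau_i=\frac{a_i+a_{i+1}}{2}+O(\varepsilon^3). \tag{7}
$$

Start with $\tau_0=(a_0+a_1)/2$. Suppose that $i\ge1$ and that $\tau_{i-1}\in[-\frac12,\frac12]$ has been chosen. The first equation in (7) determines $\tau_i$ from $p_i$. Consecutive integers $p_i\le t$ give values of $\tau_i$ that differ by $O(1/t)$, with an absolute constant. These values run from near 1 to below $-1$. So some $p_i$ satisfies the second condition, and then $|\tau_i|\le\frac12$. The rounding errors do not accumulate.

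For $i\le0$, choose $p_i$ and $\tau_{i-1}$ from $\tau_i$ in the same way. By (7), both $p_i$ and $q_i$ equal $(1+O(\varepsilon))t/2$.

**Step 2: the graph.** Let $M\ge1$. Take disjoint sets $V_i$ for $-2M<i\le2M$, with sizes $n_i\ge t$ satisfying $n_iq_i=n_{i+1}p_{i+1}$. Such sizes exist because the prescribed ratios are rational.

For $|i|<2M$, join the $j$th vertex of $V_i$ to the vertices of $V_{i+1}$ numbered $jq_i+1,\dots,jq_i+q_i$ modulo $n_{i+1}$. Call this set of edges $E_i$. It forms a simple bipartite graph with degree $q_i$ on $V_i$ and degree $p_{i+1}$ on $V_{i+1}$. Add sets $E_{-2M}$ and $E_{2M}$ of pendant edges at the two end layers, so that every vertex of every $V_i$ has $p_i$ edges in $E_{i-1}$ and $q_i$ edges in $E_i$. Call the resulting graph $G_M$.

Colour $E_i$ blue for even $i$ and red for odd $i$. The blue degree minus the red degree is $|\omega_i|$ on $V_i$, and it is 1 at each leaf. By Lemma 1, $G_M$ is a pseudo-inverse of the associated bipartite graph $\widetilde H_M$.

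**Step 3: the norm of $\widetilde H_M$.** The edges of $\widetilde H_M$ between $E_{i-1}$ and $E_i$ form disjoint copies of $K_{p_i,q_i}$, and there are no other edges. Given a vector $y$, let $Y_i$ be the Euclidean norm of its restriction to $E_i$. By (7),

$$
y^{\mathsf T}A(\widetilde H_M)y\le2\sum_i\sqrt{p_iq_i}\,Y_{i-1}Y_i\le\frac t2\sum_i\big((1+\tau_{i-1})Y_{i-1}^2+(1-\tau_i)Y_i^2\big)\le t\sum_iY_i^2 .
$$

Hence $\|\widetilde H_M\|\le t$.

**Step 4: a test vector for $G_M$.** Let $(\pi_i)$ be the probability distribution on $\mathbb Z$ with $\pi_i/\pi_{i-1}=(1+a_i)/(1-a_i)$. It exists because both tails decay geometrically. Put $\nu_i=(\pi_{i-1}+\pi_i)/2$, so that

$$
\pi_i=\nu_i(1+a_i)=\nu_{i+1}(1-a_{i+1}). \tag{8}
$$

Give each vertex of $V_i$ the value $\sqrt{\nu_i/n_i}$, and give each leaf the value 0. This vector has length at most 1. Testing $A(G_M)$ on it and letting $M\to\infty$ gives

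$$
\beta(t)\ge2\sum_{i\in\mathbb Z}\sqrt{q_ip_{i+1}\nu_i\nu_{i+1}}=\sum_{i\in\mathbb Z}\pi_i\sqrt{\frac{2q_i}{1+a_i}\cdot\frac{2p_{i+1}}{1-a_{i+1}}}.
$$

Define the relative entropy

$$
D(a,\tau)=\frac{1+a}{2}\log\frac{1+a}{1+\tau}+\frac{1-a}{2}\log\frac{1-a}{1-\tau}.
$$

Jensen's inequality and (8) give

$$
\log\frac{\beta(t)}{t}\ge\sum_i\nu_i\Big(\frac{a_i}{2}\log\frac{q_i}{p_i}+\frac12\log\frac{4p_iq_i}{t^2}-D(a_i,0)\Big).
$$

All these series converge absolutely. By (7) and (8), the last inequality is the same as

$$
\log\frac{\beta(t)}{t}\ge\sum_i\nu_i\frac{a_i}{2}\log\frac{q_i}{p_i}-\frac12\sum_i\nu_i\big(D(a_i,\tau_{i-1})+D(a_i,\tau_i)\big). \tag{9}
$$

Indeed, in both expressions the coefficient of $\log(1+\tau_i)$ is $(\pi_i+\pi_{i+1})/4=\nu_{i+1}/2$. The coefficient of $\log(1-\tau_i)$ is $(\pi_{i-1}+\pi_i)/4=\nu_i/2$, and the remaining terms agree.

**Step 5: the limit.** We have $\log(\pi_i/\pi_{i-1})=-2\varepsilon Z(\varepsilon i)(1+O(\varepsilon^2))$. So $\nu_{\lfloor\xi/\varepsilon\rfloor}/\pi_0$ tends to $\rho(\xi)/\rho(0)$ locally uniformly. It is also bounded by $Ce^{-c|\xi|}$ for constants $C,c>0$. Hence, for bounded continuous $\varphi$, the sums of $\nu_i\varphi(\varepsilon i)$ over even $i$ and over odd $i$ each tend to $\frac12\int\varphi\rho$.

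The signs $\omega_i$ were chosen so that $a_i\omega_i\ge0$. Since $\log(q_i/p_i)=(2+o(1))\omega_i/t$, the first sum in (9) is

$$
(1+o(1))\,\varepsilon^4\sum_i\nu_i|\omega_i|\,|Z(\varepsilon i)|=\varepsilon^4\Big(\frac12\int|Z|\rho+o(1)\Big).
$$

By (7) and the uniform continuity of $Z'$, both $|a_i-\tau_{i-1}|$ and $|a_i-\tau_i|$ equal $\frac12\varepsilon^2Z'(\varepsilon i)+o(\varepsilon^2)$. Taylor's theorem gives $D(a,\tau)=(\frac12+o(1))(a-\tau)^2$ as $a,\tau\to0$. So the term subtracted in (9) is

$$
\varepsilon^4\Big(\frac18\int Z'^2\rho+o(1)\Big).
$$

Lemma 7 now gives $\log(\beta(t)/t)\ge(K-o(1))t^{-4/3}$, and the result follows. ∎

### B.5 Assembling the proof of Theorem 2

Lemma 4 gives the numerical bounds. Given $K>\kappa$, choose a profile with value less than $K$. If $\mu\le t<\lambda$ and $t$ is large, Lemma 6 gives $\lambda\le t+Kt^{-1/3}+O(t^{-2/3})$. Hence $\limsup\, t^{1/3}(\beta(t)-t)\le\kappa$. Letting $K\uparrow\kappa$ in Lemma 8 gives $\liminf\, t^{1/3}(\beta(t)-t)\ge\kappa$, using only bipartite inputs. ∎

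## Appendix C: Proof of Theorem 3

### C.1 The construction

The vertices of $\widetilde H$ are the points of $\mathbb Z_d^2$. A *line* is a row $\{i\}\times\mathbb Z_d$, a column $\mathbb Z_d\times\{j\}$, or one of the *blocks*

$$
\{(i,i+c): c+6k\le i\le c+6k+5\},\qquad 0\le c<d,\quad 0\le k<d/6.
$$

Each of these three families partitions the points, and two distinct lines share at most one point. Any two consecutive rows meet a common block with $c\in\{0,1\}$. The same is true of any two consecutive columns.

Join any two points in the same block. Join two points in the same row or column when their other coordinates differ by an odd number or by $\pm2$. Each row and column then induces $K_{d/2,d/2}$ together with a spanning cycle on each side. The degree of every point is $2(d/2+2)+5=d+9$.

**Lemma 9.** Put $\phi(S)=w(S)-\frac52|S|$. Every non-empty set $S$ has $\phi(S)\le0$, with equality exactly when $S$ is a line.

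*Proof.* Write $s=|S|$. If $S$ lies in a block, then $\phi(S)=s(s-6)/2$ and the statement holds.

Suppose that $S$ lies in a row or column, with $r$ points on one side and $b$ on the other. If it spans $c$ cycle edges, then

$$
w(S)=\frac{s-(b-r)^2}{2}+2c\le\frac52s.
$$

Equality requires $r=b$ and $c=s$. This happens exactly when $S$ is the whole line.

It remains to show that $\phi(S)<0$ when $S$ lies in no line. Take a counterexample that is minimal under inclusion, so that its proper subsets have $\phi\le0$. Choose a line for which the intersection $C$ with $S$ is largest, and put $k=|C|<s$. A point outside a line has at most two neighbours on it. Hence

$$
0\le\phi(S)\le\phi(C)+\phi(S\setminus C)+(s-k)(4-k)\le\phi(C)+(s-k)(4-k). \tag{10}
$$

We have both $\phi(C)\le0$ and $\phi(C)\le k(k-6)/2$. So (10) forces $k\le3$.

The inequality $\phi(S)\ge0$ says that $\widetilde H[S]$ has average degree at least $s/2+2$. Its maximum degree is at most $3(k-1)$. Thus $k<s\le6k-10$, which gives $k=3$ and $s\le8$. Now (10) gives $0\le-\frac92+s-3$, so $s=8$.

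Every degree in $\widetilde H[S]$ must then be 6. So each row that meets $S$ contains exactly three of its points. This is impossible because 3 does not divide 8. ∎

Any two of the three families define a bipartite candidate. Its vertices are the lines of those two families, and each point labels the edge joining the two of these lines that contain it.

**Lemma 10.** These three candidates are precisely the pseudo-inverses of $\widetilde H$.

*Proof.* By Lemma 9, the stars of a candidate have total weight at most $5d^2$, with equality exactly when all of them are lines. The three candidates attain this bound.

Conversely, consider a pseudo-inverse. Its stars are lines, and they are distinct because the graph is simple. Call a line *unused* if it is not a star. Each point lies on three lines and in two stars, so the unused lines partition the points.

Suppose that some row is unused. It meets every column, so every column is used. Each point therefore lies in either an unused row or an unused block, but not both. Thus two rows that meet a common block are both used or both unused. Applying this to consecutive rows shows that the unused lines are exactly the rows.

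The same argument applies if some column is unused. In the remaining case, the unused lines are exactly the blocks. ∎

### C.2 Assembling the proof of Theorem 3

Rows and columns give the candidate $K_{d,d}$. Each of the other two candidates is bipartite, with $d$ vertices of degree $d$ on one side and $d^2/6$ vertices of degree 6 on the other. Its norm is $\sqrt{6d}$.

Deleting an edge $e$ from $\widetilde H$ lowers the cost of a candidate $G$ by 1 if $e\notin E(L(G))$, and raises it by 1 otherwise. Every edge $e$ of $\widetilde H$ lies in exactly one line. So exactly one of the three pseudo-inverses in Lemma 10 omits $e$ from its line graph, and this is the unique pseudo-inverse of $\widetilde H-e$.

Taking $e_1$ inside a block and $e_2$ inside a row proves statements 1 and 2. Statement 3 follows from Lemma 10. ∎
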